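\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rho}{{\boldsymbol\rho}}
\newcommand{\Tau}{{\boldsymbol\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}

\title[A short proof for zero-sum stopping games]{A short proof of the Bayraktar--Zhou theorem on zero-sum stopping games in finite discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\T$ be the set of stopping times of a filtration $(\F_t)_{t=0,\dots,T}$ with finite horizon, and let $U(s,t)$ be integrable and $\F_{s\vee t}$-measurable. For bounded $U$, Bayraktar and Zhou proved that $\inf_{\Rho}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]$ and $\sup_{\Tau}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))]$ both equal the value of a Dynkin game, and they gave optimizers for all four players. Here $\Rho,\Tau:\T\to\T$ are non-anticipative, $\Rho$ may react at once, and $\Tau$ reacts with a delay of one period. We give a short proof of the whole theorem for integrable $U$. The choice of each inner player turns out to be a fixed point, obtained by playing the optimal strategy of the other game against her opponent. One pathwise inequality shows this for both games, and the inner players then need no estimates of their own.
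\end{abstract}

\maketitle

\section{Introduction}

Fix a filtered probability space $(\Omega,\F,P,(\F_t)_{t=0,\dots,T})$ with $T$ finite, and write $\T$ for its stopping times. A minimizer stops at $\rho$, a maximizer stops at $\tau$, and the former pays the latter $U(\rho,\tau)$, where $U(s,t)$ is $\F_{s\vee t}$-measurable. Since play goes on after the first stop, a player should be able to react to her opponent. This leads to the two games
\begin{equation}\label{games}
\overline V:=\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]
\quad\text{and}\quad
\underline V:=\sup_{\Tau\in\bT^{i}}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].
\end{equation}
The sets $\bT^i$ and $\bT^{ii}$ consist of non-anticipative maps from $\T$ to $\T$. A map in $\bT^{ii}$ may answer a stop immediately, while a map in $\bT^i$ has to wait one period.

For bounded $U$, Bayraktar and Zhou \cite[Theorem 2.1]{BZ} showed that $\overline V$ and $\underline V$ equal the value $V$ of an auxiliary Dynkin game. They also found optimal strategies $\Rho^*$ and $\Tau^{**}$ for the outer players, and responses $\tau^*(\Rho)$ and $\rho^{**}(\Tau)$ that secure $V$ for the inner players. Their argument takes four lemmas for $\overline V$. These contain one payoff estimate and one case analysis of non-anticipativity for each of the two players. A parallel argument, left to the reader, is then needed for $\underline V$.

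The proof becomes shorter when the two games are treated together. The outer players' strategies satisfy
\begin{equation}\label{guarantee}
\E[U(\Rho^*(\tau),\tau)]\le V\le\E[U(\rho,\Tau^{**}(\rho))],\qquad\rho,\tau\in\T,
\end{equation}
and our observation is that the inner players' responses are fixed points:
\begin{equation}\label{fixed}
\begin{aligned}
\tau&=\Tau^{**}(\Rho(\tau))&&\text{for }\tau=\tau^*(\Rho),\ \Rho\in\bT^{ii},\\
\rho&=\Rho^*(\Tau(\rho))&&\text{for }\rho=\rho^{**}(\Tau),\ \Tau\in\bT^{i}.
\end{aligned}
\end{equation}
Thus the inner player of each game is following the outer strategy of the other game, and \eqref{guarantee} already covers her. The reason for \eqref{fixed} is that, where it failed, a certain time would have to come strictly before itself. The single inequality behind this, \eqref{key} below, also shows that $\Rho^*$ and $\Tau^{**}$ are non-anticipative. It therefore replaces all four case analyses, and two of the four estimates disappear.

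The theorem, the auxiliary Dynkin game and the formulas for the optimizers are due to \cite{BZ}. The left half of \eqref{guarantee} is \cite[Lemma 4.3]{BZ}. The case analysis that opens the proof of \cite[Lemma 4.4]{BZ} contains the information in the first line of \eqref{fixed}, although it is not used there to link the two games. Both halves of \eqref{guarantee} appear in essence in Zhou \cite[Proposition 3.4]{Zhou}. In that paper a strategy is by definition an initial stopping time together with a rule for replying, so the general maps in \eqref{games} do not arise. We prove everything that we need from these papers. We also include the standard martingale proof of the saddle point theorem for Dynkin games, which both papers quote; see \cite{Dynkin}, \cite[Chapter VI-6]{Neveu} and \cite[Theorem 2.1]{Kifer}.

Playing two strategies against each other through a fixed point is a familiar device in differential games with delay; see \cite{BCR} and \cite[Lemma 2.1]{CR}. For stopping strategies, the related identity $\Tau(\Tau(T))=\Tau(T)$ for $\Tau\in\bT^i$ is noted in \cite[Proposition 2.1]{BZc}. The device cannot simply be imported here, because a pair in $\bT^{ii}\times\bT^i$ may have no fixed point.

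Section 2 contains the definitions and the statement. Section 3 shows by two examples what the fixed point depends on. The proof is in Section 4, and Section 5 comments on continuous time.

\section{The setup and the main result}

Let $T\in\mathbb N$. For $s,t\in\{0,\dots,T\}$, let $U(s,t)$ be an integrable $\F_{s\vee t}$-measurable random variable. We write $\E_t$ for conditional expectation given $\F_t$, and $\T_t$ for the stopping times with values in $\{t,\dots,T\}$, so that $\T=\T_0$. Relations between random variables are meant almost surely.

\begin{definition}[\cite{BZ}]\label{def}
A map $\phi:\T\to\T$ is of Type I, written $\phi\in\bT^i$, if for all $\sigma_1,\sigma_2\in\T$, almost every $\omega$ satisfies one of the conditions
\[
\phi(\sigma_1)=\phi(\sigma_2)\le\sigma_1\wedge\sigma_2,
\qquad
\phi(\sigma_1)\wedge\phi(\sigma_2)>\sigma_1\wedge\sigma_2.
\]
It is of Type II, written $\phi\in\bT^{ii}$, if the same holds with $<$ and $\ge$ in place of $\le$ and $>$.
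\end{definition}

\begin{remark}
Equal values $\phi(\sigma_1)=\phi(\sigma_2)$ always satisfy one of the two conditions, and unequal values can satisfy only the second. So if $\prec$ stands for $<$ in Type I and for $\le$ in Type II, the definition says exactly that, for all $\sigma_1,\sigma_2\in\T$,
\begin{equation}\label{na}
\sigma_1\wedge\sigma_2\prec\phi(\sigma_1)\wedge\phi(\sigma_2)
\quad\text{on }\{\phi(\sigma_1)\ne\phi(\sigma_2)\}.
\end{equation}
\end{remark}

Once one player has stopped at time $t$, the other faces an ordinary stopping problem. The values of these problems are
\[
V^1_t:=\essinf_{\rho\in\T_t}\E_t[U(\rho,t)]\quad(t\le T),
\qquad
G_t:=\esssup_{\tau\in\T_{t+1}}\E_t[U(t,\tau)]\quad(t<T).
\]
Fix any $\rho_u(t)\in\T_t$ and $\tau_u(t)\in\T_{t+1}$ attaining them, and put $\tau_u(T):=T$. Such optimizers exist by the basic theorem of optimal stopping \cite[Chapter VI-1]{Neveu}: for an adapted integrable process $(Z_t)_{t=k,\dots,T}$, some $\sigma\in\T_k$ satisfies $\E_k[Z_\sigma]\ge\E_k[Z_{\sigma'}]$ for all $\sigma'\in\T_k$. Apart from optional sampling, this is the only result that we quote.

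Set $V^2_t:=G_t\vee V^1_t$ for $t<T$, and $V^2_T:=U(T,T)=V^1_T$. The auxiliary Dynkin game has the payoff
\[
R(s,t):=V^1_t1_{\{t\le s\}}+V^2_s1_{\{s<t\}}.
\]
Its value and its value process are
\[
V:=\inf_{\rho\in\T}\sup_{\tau\in\T}\E[R(\rho,\tau)],
\qquad
V_t:=\essinf_{\rho\in\T_t}\esssup_{\tau\in\T_t}\E_t[R(\rho,\tau)].
\]
Since $V_T=V^1_T=V^2_T$, the following times belong to $\T$:
\[
\rho_d:=\min\{t:V_t=V^2_t\},\qquad\tau_d:=\min\{t:V_t=V^1_t\}.
\]
The next lemma and its proof are classical.

\begin{lemma}\label{dynkin}
In the definitions of $V$ and $V_t$, the infimum and the supremum may be interchanged. Moreover, $V^1_t\le V_t\le V^2_t$ for all $t$, and
\[
\E[R(\rho_d,\tau)]\le V\le\E[R(\rho,\tau_d)],\qquad\rho,\tau\in\T.
\]
\end{lemma}

\begin{proof}
Put $W_T:=U(T,T)$ and $W_t:=V^1_t\vee(V^2_t\wedge\E_t[W_{t+1}])$, so that $V^1\le W\le V^2$. Then $W_t\ge\E_t[W_{t+1}]$ where $W_t<V^2_t$, and $W_t\le\E_t[W_{t+1}]$ where $W_t>V^1_t$. Let $\rho^k$ and $\tau^k$ be the first times $t\ge k$ at which $W_t=V^2_t$ and $W_t=V^1_t$, respectively. From time $k$ on, $W$ is a supermartingale up to $\rho^k$ and a submartingale up to $\tau^k$. Hence, for $\rho,\tau\in\T_k$,
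\[
\E_k[R(\rho^k,\tau)]\le\E_k[W_{\rho^k\wedge\tau}]\le W_k\le\E_k[W_{\rho\wedge\tau^k}]\le\E_k[R(\rho,\tau^k)].
\]
It follows that $V_k=W_k$ and $V=\E[W_0]$, with either order of optimization. In particular $(\rho_d,\tau_d)=(\rho^0,\tau^0)$, and taking expectations at $k=0$ gives the last claim.
\end{proof}

We can now state \cite[Theorem 2.1]{BZ}, with integrability in place of boundedness.

\begin{theorem}\label{main}
Let $T$ be finite, and let each $U(s,t)$ be integrable and $\F_{s\vee t}$-measurable. For $\rho,\tau\in\T$, $\Rho\in\bT^{ii}$ and $\Tau\in\bT^i$, define
\begin{align*}
\Rho^*(\tau)&:=\rho_d1_{\{\tau>\rho_d\}}+\rho_u(\tau)1_{\{\tau\le\rho_d\}},\\
\Tau^{**}(\rho)&:=\tau_d1_{\{\rho\ge\tau_d\}}+\tau_u(\rho)1_{\{\rho<\tau_d\}},\\
\tau^*(\Rho)&:=\tau_d1_{\{\Rho(\tau_d)\ge\tau_d\}}+\tau_u(\Rho(\tau_d))1_{\{\Rho(\tau_d)<\tau_d\}},\\
\rho^{**}(\Tau)&:=\rho_d1_{\{\Tau(\rho_d)>\rho_d\}}+\rho_u(\Tau(\rho_d))1_{\{\Tau(\rho_d)\le\rho_d\}}.
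\end{align*}
Then $\Rho^*\in\bT^{ii}$, $\Tau^{**}\in\bT^i$ and $\tau^*(\Rho),\rho^{**}(\Tau)\in\T$. The values in \eqref{games} satisfy $\overline V=\underline V=V$, and
\begin{align*}
\overline V&=\sup_{\tau\in\T}\E[U(\Rho^*(\tau),\tau)]
=\inf_{\Rho\in\bT^{ii}}\E[U(\Rho(\tau^*(\Rho)),\tau^*(\Rho))],\\
\underline V&=\inf_{\rho\in\T}\E[U(\rho,\Tau^{**}(\rho))]
=\sup_{\Tau\in\bT^{i}}\E[U(\rho^{**}(\Tau),\Tau(\rho^{**}(\Tau)))].
\end{align*}
\end{theorem}

\begin{remark}
The last two definitions are instances of the first two:
\begin{equation}\label{comp}
\tau^*(\Rho)=\Tau^{**}(\Rho(\tau_d)),\qquad\rho^{**}(\Tau)=\Rho^*(\Tau(\rho_d)).
\end{equation}
So \eqref{fixed} says that one round of replies, started from $\tau_d$ or $\rho_d$, reaches a fixed point.
\end{remark}

\section{Examples}

The proof of \eqref{fixed} will use that the two strategies have different types, and that $\Rho^*$ and $\Tau^{**}$ act $\omega$ by $\omega$. The examples below show that general pairs of strategies can fail to have a fixed point. They are not used in the proof.

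\subsection{Two strategies of Type II}
Let $T=1$ and let $\Omega$ be a single point, so that $\T=\{0,1\}$. By \eqref{na}, the maps $\Rho(\tau)=\tau$ and $\Tau(\rho)=1-\rho$ are both of Type II. The equation $\tau=\Tau(\Rho(\tau))$ has no solution in $\T$.

\subsection{Two strategies that do not act pointwise}
Let $T=2$, let $\Omega=\{a,b\}$ carry the uniform law, and let $\F_0$ contain all subsets. A stopping time is then any pair $\tau=(\tau_a,\tau_b)\in\{0,1,2\}^2$. Define
\[
\Rho(\tau):=\begin{cases}(\tau_b,0)&\text{if }\tau_a=0,\\(2,0)&\text{otherwise,}\end{cases}
\qquad
\Tau(\rho):=\begin{cases}(0,1)&\text{if }\rho=(2,0),\\(0,2)&\text{otherwise.}\end{cases}
\]
Two values of $\Rho$ can differ only at $a$, and then one of the arguments vanishes at $a$. Two values of $\Tau$ can differ only at $b$, where both are positive, and then one of the arguments vanishes at $b$. So $\Rho\in\bT^{ii}$ and $\Tau\in\bT^i$ by \eqref{na}. But $\Tau\circ\Rho$ exchanges $(0,1)$ and $(0,2)$, which are its only values. Hence it has no fixed point.

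\section{Proof of Theorem \ref{main}}

The first lemma involves no expectations, and the second makes no use of non-anticipativity.

\begin{lemma}\label{play}
We have $\Rho^*\in\bT^{ii}$ and $\Tau^{**}\in\bT^i$. The responses $\tau^*(\Rho)$ and $\rho^{**}(\Tau)$ are stopping times and satisfy \eqref{fixed}.
\end{lemma}

\begin{proof}
Let $(\psi,\theta,r,\prec)$ be either $(\Rho^*,\rho_d,\rho_u,\le)$ or $(\Tau^{**},\tau_d,\tau_u,<)$. For $\sigma\in\T$, the definitions give
\begin{equation}\label{form}
\sigma\prec r(\sigma)=\psi(\sigma)\ \text{ on }\{\sigma\prec\theta\},
\qquad\psi(\sigma)=\theta\ \text{ elsewhere}.
\end{equation}
Thus $\psi(\sigma)\in\T$, since
\[
\{\psi(\sigma)=n\}=\{\theta=n,\ \sigma\not\prec n\}\cup\bigcup_{k\le n}\{\sigma=k,\ k\prec\theta,\ r(k)=n\}\in\F_n.
\]

Let $\sigma_1,\sigma_2\in\T$. Where $\psi(\sigma_1)\ne\psi(\sigma_2)$, one of these two values is not $\theta$, so $\sigma_1\wedge\sigma_2\prec\theta$. By \eqref{form}, each $\psi(\sigma_j)$ equals $\theta$ or satisfies $\sigma_j\prec\psi(\sigma_j)$. Therefore
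\begin{equation}\label{key}
\sigma_1\wedge\sigma_2\prec\theta\wedge\psi(\sigma_1)\wedge\psi(\sigma_2)
\quad\text{on }\{\psi(\sigma_1)\ne\psi(\sigma_2)\}.
\end{equation}
This implies \eqref{na}, so $\psi$ has the stated type.

Now let $\phi$ be any strategy of the other type, with relation $\prec'$. Define the stopping times
\[
\sigma_1:=\phi(\theta),\qquad\beta:=\psi(\sigma_1),\qquad\sigma_2:=\phi(\beta).
\]
By \eqref{comp}, $\beta$ is the response to $\phi$ named in the lemma. On $D:=\{\psi(\sigma_1)\ne\psi(\sigma_2)\}$ we have $\sigma_1\ne\sigma_2$, because $\psi(\sigma)(\omega)$ depends on $\sigma$ only through $\sigma(\omega)$. Applying \eqref{na} to $\phi$ and the pair $(\theta,\beta)$, and then \eqref{key}, we get
\[
\theta\wedge\beta\ \prec'\ \sigma_1\wedge\sigma_2\ \prec\ \theta\wedge\beta\quad\text{on }D.
\]
One of the two relations is strict, so $P(D)=0$. That is, $\beta=\psi(\phi(\beta))$.
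\end{proof}

\begin{lemma}\label{pay}
The inequalities \eqref{guarantee} hold.
\end{lemma}

\begin{proof}
Let $\rho,\tau\in\T$. Split according to the time $t$ of the first stop, and condition on $\F_t$. By the choice of $\rho_u$ and $\tau_u$,
\begin{align*}
\E[U(\Rho^*(\tau),\tau)]
&=\sum_{t=0}^T\E\Big[1_{\{\tau=t\le\rho_d\}}V^1_t+1_{\{\rho_d=t<\tau\}}\E_t[U(t,\tau)]\Big],\\
\E[U(\rho,\Tau^{**}(\rho))]
&=\sum_{t=0}^T\E\Big[1_{\{\tau_d=t\le\rho\}}\E_t[U(\rho,t)]+1_{\{\rho=t<\tau_d\}}G_t\Big],
\end{align*}
where the second term in each bracket is absent for $t=T$.

On $\{\tau>t\}$, $\tau$ agrees with $\tau\vee(t+1)\in\T_{t+1}$, so $\E_t[U(t,\tau)]\le G_t\le V^2_t$ there. Hence the first sum is at most $\E[R(\rho_d,\tau)]$.

On $\{\rho\ge t\}$, $\rho$ agrees with $\rho\vee t\in\T_t$, so $\E_t[U(\rho,t)]\ge V^1_t$ there. On $\{t<\tau_d\}$ we have $V^1_t<V_t\le V^2_t=G_t\vee V^1_t$, so $G_t=V^2_t$ there. Hence the second sum is at least $\E[R(\rho,\tau_d)]$. Now apply Lemma \ref{dynkin}.
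\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{play}, the four objects belong to the stated sets. By \eqref{fixed}, the pair $(\Rho(\tau^*(\Rho)),\tau^*(\Rho))$ has the form $(\rho,\Tau^{**}(\rho))$, and the pair $(\rho^{**}(\Tau),\Tau(\rho^{**}(\Tau)))$ has the form $(\Rho^*(\tau),\tau)$. So Lemma \ref{pay} gives the two middle inequalities in each of the chains
\begin{gather*}
\overline V\le\sup_{\tau\in\T}\E[U(\Rho^*(\tau),\tau)]\le V
\le\inf_{\Rho\in\bT^{ii}}\E[U(\Rho(\tau^*(\Rho)),\tau^*(\Rho))]\le\overline V,\\
\underline V\ge\inf_{\rho\in\T}\E[U(\rho,\Tau^{**}(\rho))]\ge V
\ge\sup_{\Tau\in\bT^{i}}\E[U(\rho^{**}(\Tau),\Tau(\rho^{**}(\Tau)))]\ge\underline V.
\end{gather*}
The outer inequalities come from the definitions \eqref{games}. Hence equality holds throughout.
\end{proof}

\section{A comment on continuous time}

The derivation of \eqref{key} and of the fixed point from \eqref{form} uses only that time is totally ordered. Finite discrete time enters elsewhere: in the existence of $\rho_u$ and $\tau_u$, the measurability of $\psi(\sigma)$, the recursion in Lemma \ref{dynkin}, and the sums in Lemma \ref{pay}. We make no claim about the continuous-time game. It is treated in \cite{BZc} by means of $\varepsilon$-optimizers, for bounded payoffs that are uniformly right continuous in expectation along stopping times.

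\begin{thebibliography}{9}

\bibitem{BZ}
E.~Bayraktar and Z.~Zhou, \emph{On zero-sum optimal stopping games}, arXiv:1408.3692.

\bibitem{BZc}
E.~Bayraktar and Z.~Zhou, \emph{On a stopping game in continuous time}, Proc. Amer. Math. Soc., 144 (2016), pp.~3589--3596. Numbering as in arXiv:1409.6773.

\bibitem{BCR}
R.~Buckdahn, P.~Cardaliaguet, and C.~Rainer, \emph{Nash equilibrium payoffs for nonzero-sum stochastic differential games}, SIAM J. Control Optim., 43 (2004), pp.~624--642.

\bibitem{CR}
P.~Cardaliaguet and C.~Rainer, \emph{Stochastic differential games with asymmetric information}, Appl. Math. Optim., 59 (2009), pp.~1--36. Numbering as in arXiv:math/0703155.

\bibitem{Dynkin}
E.~B. Dynkin, \emph{A game-theoretic version of an optimal stopping problem}, Dokl. Akad. Nauk SSSR, 185 (1969), pp.~16--19.

\bibitem{Kifer}
Y.~Kifer, \emph{Dynkin's games and Israeli options}, ISRN Probab. Stat., 2013 (2013). Numbering as in arXiv:1209.1791.

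\bibitem{Neveu}
J.~Neveu, \emph{Discrete-parameter martingales}, North-Holland, Amsterdam, 1975.

\bibitem{Zhou}
Z.~Zhou, \emph{Non-zero-sum stopping games in discrete time}, arXiv:1508.06032.

\end{thebibliography}

\end{document}
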